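# Efficient Inference for Classification Model Parameters: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A valid test of whether a region contains the risk minimizer is most powerful when it is designed for the distribution that generated the data. We determine the cost of not knowing that distribution. Let $N(m)$ be the sample size at which one valid test per region can refute everything that such tailored tests refute from $m$ observations. For every classification model, $N(m)$ is $m$, $m^{3/2}$, or infinite, up to logarithmic factors. The first case occurs exactly when the star number is finite, and the last exactly when the VC dimension or a teaching dimension is infinite. Uniform convergence is therefore necessary for efficient inference, but not sufficient. Linear classifiers in $\mathbb R^p$, $p\ge2$, have the rate $p\,m^{3/2}$, while decision trees and neural networks have $N(m)=\infty$. Both finite rates are attained by inverting one explicit confidence set.

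## 1 Introduction

A fitted classifier estimates the risk minimizer, the member of the model that performs best on the population. Dey and Williams (2023) showed that under uniform convergence, the near-minimizers of the empirical risk form a finite-sample confidence set for this target. They also observed that inverting this set is an inefficient way to assign confidence to regions of the parameter space, and they proposed bootstrapped plausibilities as a remedy. Their broader question was whether inference on risk minimizers can be both valid and efficient with minimal assumptions on the data.

The classical standard of efficiency is the power envelope: at each alternative, a test is compared with the best valid test for that alternative. We apply this standard to sample sizes. Suppose that someone who knows the distribution can design a valid test that refutes a region from $m$ observations. How many observations does a practitioner need without that knowledge?

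Existing results measure power in other ways. Koltchinskii (2006) bounds excess risk through localized complexities. Dey, Martin and Williams (2024) and Takatsu and Kuchibhotla (2025) construct confidence sets for general risk minimizers and bound their size under conditions on the distribution. For finitely many candidates, Kim and Ramdas (2025) prove local minimax optimality in terms of the risk gap. The gap does not determine the power envelope, since a candidate can be much easier to distinguish from an average of competitors than from any one of them. Saad, Blanchard and Verzelen (2023) use such averages for best-arm identification.

The closest question to ours is that of Dughmi and Pour (2026). They compare a learner with the best certifiable guarantee for each marginal distribution, and find that a quadratic increase in sample size suffices for every class. For inference, we find that the answer depends on the class.

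Our main idea is to ask how far a distribution must move before a nearly optimal classifier $h$ becomes exactly optimal. One can increase by a factor $1+\gamma$ the weight of the observations that $h$ classifies correctly, at a squared Hellinger cost of about $\gamma^2$. One can also place mass $\eta$ on a few examples that teach $h$, at a cost of about $\eta$. Together these changes overcome the noise in $n$ observations once $\gamma\eta\approx1/n$. The cheapest combination costs $n^{-2/3}$, which gives the exponent $3/2$.

We make the following contributions:

- We determine the cost of efficient inference for every classification model, up to logarithmic factors, and show that only three rates occur.
- We show that one confidence set attains the optimal rate for all regions simultaneously. The lower bounds hold for arbitrary valid tests, and hence for any valid assignment of plausibilities.
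- We show that efficiency up to a constant factor is possible only for finite models.
- We show that sublevel sets of the empirical risk generally need order $m^2$ observations, however their tolerance is chosen.

Section 2 introduces the setting. Section 3 states the main theorem and proves the upper bounds. Section 4 proves the lower bounds and gives examples. Section 5 compares our set with that of Dey and Williams, and Section 6 concludes.

## 2 The Classification Problem

Let $\mathcal Y$ be a finite label set, and let $\mathcal H$ be a class of at least two measurable functions $\mathcal X\to\mathcal Y$. We identify parameters with the classifiers they index. The loss is $\ell_h(x,y)=1\{h(x)\ne y\}$, and the risk under a distribution $\mathcal D$ is $R_{\mathcal D}(h)=E_{\mathcal D}\ell_h$. Write $\Theta_0(\mathcal D)$ for the set of risk minimizers in $\mathcal H$, and put
$$\mathcal P(h)=\{Q: h\in\Theta_0(Q)\}.$$
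This is a nonempty convex set of distributions.

We assume that singletons, and events defined by quantifying over classifiers, are measurable. This holds, for example, for semialgebraic models and regions. Fix $\alpha\in(0,1/4)$. Positive constants $c,C$ depend only on $\alpha$ and $|\mathcal Y|$. When $h$ is fixed, we write $B_g=\{x:g(x)\ne h(x)\}$.

**Definition 1.**

- The *VC dimension* $d$ is that of the loss class $\{\ell_h:h\in\mathcal H\}$.
- Points $x_1,\dots,x_k$ form a *star* at $h\in\mathcal H$ if there are $g_1,\dots,g_k\in\mathcal H$ such that $x_j\in B_{g_i}$ exactly when $i=j$. The *star number* $s$ is the supremum of the sizes of stars.
- The *teaching dimension* $t$ is the infimum of the numbers $t'$ with the following property. For every $h\in\mathcal H$, probability measure $\mu$ on $\mathcal X$, and $\zeta>0$, some measure $\nu$ on $\mathcal X$ of mass at most $t'$ satisfies
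$$\nu(B_g)\ge1\quad\text{for all }g\in\mathcal H\text{ with }\mu(B_g)>\zeta.$$
We call $\nu$ a *teaching measure* at accuracy $\zeta$.

Finiteness of $d$ is equivalent to distribution-free uniform convergence. The star number is due to Hanneke and Yang (2015). The number $t\ge1$ is a fractional, approximate version of the teaching dimension of Goldman and Kearns (1995). When $d<\infty$, the $\varepsilon$-net theorem shows that $t$ is finite exactly when a bounded number of labelled examples can specify any classifier to any accuracy.

For fixed $h$, the sets $B_g$ have VC dimension at most $d$. If $d<\infty$, uniform convergence therefore lets us approximate any $\mu$ arbitrarily well, uniformly on these sets, by a finitely supported probability measure.

**Lemma 2.** *We have $d\le s$ and $t\le s$.*

*Proof.* On a shattered set of labelled examples, take $h$ correct everywhere and $g_j$ wrong only at the $j$th example. This gives a star, so $d\le s$.

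Now suppose that $s<\infty$. By finite approximation, some finite set meets every $B_g$ with $\mu(B_g)>\zeta$. Take a minimal such set $F$. For each $x\in F$, some $B_g$ meets $F$ only at $x$. Thus $F$ is a star, and counting measure on $F$ is a teaching measure of mass at most $s$. ∎

For finite measures, let $\mathrm{Hel}(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$. For probability measures we will use the standard bound
$$\mathrm{TV}(P^m,Q^m)\le\sqrt m\,\mathrm{Hel}(P,Q).\tag{1}$$

## 3 An Efficient Confidence Set for Classification

**Definition 3.** A possibly randomized test is *valid* for a region $A\subseteq\mathcal H$ if it rejects with probability at most $\alpha$ under every $Q$ with $A\cap\Theta_0(Q)\neq\varnothing$. The region is *$m$-refutable at $\mathcal D$* if some valid test based on $m$ observations rejects with probability at least $1-\alpha$ under $\mathcal D$.

Let $N_A(m)$ be the least $n$ for which one valid test, based on $n$ observations, rejects with probability at least $1-\alpha$ under every $\mathcal D$ at which $A$ is $m$-refutable. If there is no such $n$, put $N_A(m)=\infty$. Finally, let
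$$N(m)=\sup_A N_A(m).$$

The test that witnesses refutability may depend on $\mathcal D$, but it must be valid under all distributions. Our main result is the following.

**Theorem 4.** *For every classification model and all sufficiently large $m$, exactly one of the following holds.*

1. *The star number is finite, and*
$$c\,m\le N(m)\le C\,sd\,m\log^2(sm).$$
2. *The star number is infinite, $d$ and $t$ are finite, and*
$$c\,\frac{m^{3/2}}{\log^3m}\le N(m)\le C\,dt\,m^{3/2}\log(dtm).$$
3. *At least one of $d$ and $t$ is infinite, and $N(m)=\infty$.*

*Moreover, $N(m)=O(m)$ if and only if $\mathcal H$ is finite.*

We begin with the upper bounds. For $h,g\in\mathcal H$, let
$$a(h,g)=\mathcal D\{h(X)\ne Y=g(X)\}$$
be the probability that $h$ is wrong and $g$ is right. Then $R_{\mathcal D}(h)-R_{\mathcal D}(g)=a(h,g)-a(g,h)$. Let $\widehat a(h,g)$ be the corresponding frequency in a sample $S\sim\mathcal D^n$.

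Let $\Pi$ be the growth function of the loss class, so that $\Pi(2n)\le\min\{|\mathcal H|,(2n+1)^d\}$. Put
$$\kappa=\frac4n\left(2\log\Pi(2n)+\log\frac8\alpha\right),\qquad\varepsilon=16\kappa,$$
and define
$$\widehat\Theta_S=\left\{h\in\mathcal H:\ \sqrt{\widehat a(h,g)}\le\sqrt{\widehat a(g,h)}+2\sqrt\kappa\ \text{ for all }g\in\mathcal H\right\}.$$

This set keeps the classifiers that survive a variance-stabilized paired comparison with every competitor. Such constructions are familiar from active learning (Dasgupta, Hsu and Monteleoni, 2007) and model confidence sets (Hansen, Lunde and Nason, 2011); see also Miyazaki (2026). Our contribution here is the analysis of its efficiency.

**Theorem 5.** *For every $\mathcal D$, with probability at least $1-\alpha$, the set $\widehat\Theta_S$ contains $\Theta_0(\mathcal D)$ and each $h\in\widehat\Theta_S$ satisfies*
$$\sqrt{a(h,g)}\le\sqrt{a(g,h)}+\sqrt\varepsilon\quad\text{for all }g\in\mathcal H.\tag{2}$$

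*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of events with growth function $G$, each of
$$\sup_E\frac{P(E)-P_n(E)}{\sqrt{P(E)}}\qquad\text{and}\qquad\sup_E\frac{P_n(E)-P(E)}{\sqrt{P_n(E)}}$$
is at most $2\sqrt{(\log G(2n)+\log(4/u))/n}$ with probability at least $1-u$.

The events defining $a(h,g)$ have $G\le\Pi^2$. Taking $u=\alpha/2$ gives, with probability at least $1-\alpha$,
$$\left|\sqrt{\widehat a(h,g)}-\sqrt{a(h,g)}\right|\le\sqrt\kappa\quad\text{for all }h,g.\tag{3}$$
A risk minimizer $h$ has $a(h,g)\le a(g,h)$ for all $g$. Both claims now follow from (3). ∎

The next lemma turns (2) into exact optimality under a nearby distribution.

**Lemma 6.** *Suppose that $h$ satisfies (2) with $0<\varepsilon<1$, and let $I=\lceil\log_4(1/\varepsilon)\rceil$. Then*
$$\inf_{Q\in\mathcal P(h)}\mathrm{Hel}(\mathcal D,Q)\le\min\left\{4(t\varepsilon)^{1/3},\ 6\sqrt{s\varepsilon I},\ 3\sqrt{|\mathcal H|\varepsilon}\right\}.$$

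*Proof.* Since $t\le s\le|\mathcal H|$, we may assume that $t<\infty$. Let $\mu$ be the marginal of $X$, and put
$$\beta(\cdot)=\mathcal D\{X\in\cdot,\ Y=h(X)\},\qquad a_g=a(h,g),\qquad b_g=a(g,h)=\beta(B_g).$$
Squaring (2) gives
$$a_g-b_g\le2\sqrt{\varepsilon b_g}+\varepsilon.\tag{4}$$

Suppose that a function $\varphi\ge0$ in $L^2(\beta)$ and a number $\eta>0$ satisfy
$$a_g-b_g-\int_{B_g}\varphi\,d\beta\le\eta\quad\text{for all }g.\tag{5}$$
We claim that some $Q\in\mathcal P(h)$ has
$$\mathrm{Hel}(\mathcal D,Q)\le\tfrac12\|\varphi\|_{L^2(\beta)}+2\sqrt{t\eta}.\tag{6}$$

For $i\ge0$, take a teaching measure $\nu_i$ for $h$ and $\mu$ at accuracy $\eta2^{-i-1}$, with mass at most $2t$. Then $\nu=\sum_{i\ge0}\eta2^{-i}\nu_i$ has mass at most $4t\eta$. If $\mu(B_g)>0$, the least $i$ with $\mu(B_g)>\eta2^{-i-1}$ gives
$$\nu(B_g)\ge\eta2^{-i}\ge\min\{\eta,\mu(B_g)\}.$$
Since $a_g\le\mu(B_g)$, the left side of (5) is at most $\nu(B_g)$ for every $g$.

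Form a measure $\mathcal M$ by adding to $\mathcal D$ the image of $\varphi\beta+\nu$ under $x\mapsto(x,h(x))$. We have just shown that $\int(\ell_h-\ell_g)\,d\mathcal M\le0$ for all $g$. Its normalization $Q$ therefore belongs to $\mathcal P(h)$.

The inequalities $\sqrt{1+\varphi}-1\le\varphi/2$ and $(\sqrt{u+v}-\sqrt u)^2\le v$ bound $\mathrm{Hel}(\mathcal D,\mathcal M)$ by the right side of (6). Normalization projects $\sqrt{d\mathcal M}$ onto the unit ball of $L^2$, so it does not increase the distance to $\sqrt{d\mathcal D}$. This proves the claim. It remains to choose $\varphi$ and $\eta$.

*First bound.* We may assume that $\gamma=(t\varepsilon)^{1/3}\le1$. Take $\varphi\equiv\gamma$. Since $2\sqrt{\varepsilon b_g}\le\gamma b_g+\varepsilon/\gamma$, inequality (5) holds with $\eta=2\varepsilon/\gamma$. The right side of (6) is then $(\tfrac12+\sqrt8)\gamma\le4\gamma$.

*Second bound.* Consider finitely many sets $B_g$ with $b_g\le r$, and discard sets that are redundant for their union. Each remaining set has a point that belongs to none of the others. These points form a star, so the union has $\beta$-measure at most $sr$. (This is Hanneke and Yang's bound on the disagreement coefficient.)

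Take a countable union of maximal measure among the sets $B_g$ with $b_g\le4^i\varepsilon$. This gives a set $U_i$ that contains each of them up to a $\beta$-null set and has $\beta(U_i)\le s4^i\varepsilon$. Put
$$\varphi=\max_{1\le i\le I}2^{2-i}1_{U_i},\qquad\text{so that}\qquad\|\varphi\|^2_{L^2(\beta)}\le16s\varepsilon I.$$
If $4^{i-1}\varepsilon<b_g\le4^i\varepsilon$ with $i\ge1$, then $\int_{B_g}\varphi\,d\beta\ge2^{2-i}b_g\ge2\sqrt{\varepsilon b_g}$. If $b_g\le\varepsilon$, the right side of (4) is at most $3\varepsilon$. Hence (5) holds with $\eta=3\varepsilon$, and (6) with $t\le s$ gives the bound.

*Third bound.* Take $\eta=\varepsilon$ and $\varphi=\max_{g:\,b_g>0}2\sqrt{\varepsilon/b_g}\,1_{B_g}$, with an empty maximum read as zero. Then $\|\varphi\|^2_{L^2(\beta)}\le4|\mathcal H|\varepsilon$, and $t\le|\mathcal H|$. ∎

**Theorem 7.** *Let $m\ge2$, and suppose that*
$$n\ge C\min\left\{dt\,m^{3/2}\log(dtm),\ \ sd\,m\log^2(sm),\ \ m|\mathcal H|\log|\mathcal H|\right\}.$$
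*For every $\mathcal D$, with probability at least $1-\alpha$, the set $\widehat\Theta_S$ contains all risk minimizers and is disjoint from every region that is $m$-refutable at $\mathcal D$. In particular, $N(m)\le n$.*

*Proof.* Let $A$ be $m$-refutable at $\mathcal D$, let $h\in A$, and let $Q\in\mathcal P(h)$. The refuting test gives $\mathrm{TV}(\mathcal D^m,Q^m)\ge1-2\alpha>1/2$. By (1), $\mathrm{Hel}(\mathcal D,Q)\ge1/(2\sqrt m)$.

For the stated $n$, we have $\varepsilon<1$ and the bound in Lemma 6 is smaller than $1/(2\sqrt m)$. Thus no member of $A$ satisfies (2), and Theorem 5 gives the first assertion. For the second, reject $A$ when $A\cap\widehat\Theta_S=\varnothing$. ∎

The theorem applies to any notion of size. Suppose that another valid confidence set, based on $m$ observations, lies in a fixed set $K$ with probability at least $1-\alpha$ under $\mathcal D$. Then $\mathcal H\setminus K$ is $m$-refutable at $\mathcal D$, so $\widehat\Theta_S\subseteq K$ with probability at least $1-\alpha$. The set $K$ can be a ball in any parameter metric, a sublevel set of the risk, or a set of sparse classifiers.

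## 4 Limits to the Assignment of Confidence

To show that a region is refutable, we will usually exhibit an e-value: a function $W\ge0$ with mean at most one under every null distribution. By Markov's inequality, the *product test*, which rejects when $\prod_{i\le m}W(X_i,Y_i)\ge1/\alpha$, is then valid.

### 4.1 Models with Large Stars

We will hide small positive biases among larger negative ones by matching moments. Juditsky and Nemirovski (2002) used this method for tests of positivity, and Blanchard, Carpentier and Gutzeit (2018) used it for the Gaussian orthant. We include the version that we need.

**Lemma 8.** *For each integer $L\ge1$ and each $\gamma>0$, there are probability measures $\pi_0$ on $[-L^2\gamma,0]$ and $\pi_1$ on $[-L^2\gamma,0]\cup\{\gamma\}$ that have the same first $L$ moments and satisfy $\pi_1(\{\gamma\})\ge2/5$.*

*Proof.* Let $P$ be a polynomial of degree at most $L$ with $|P|\le1$ on $[-L^2\gamma,0]$. The extremal property of the Chebyshev polynomial $T_L$ gives
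$$|P(\gamma)|\le T_L(1+2L^{-2})=\cosh\big(2L\operatorname{arsinh}(1/L)\big)\le\cosh2<4.$$
By the Hahn–Banach and Riesz theorems, some signed measure $\sigma_+-\sigma_-$ on $[-L^2\gamma,0]$, of total variation at most $4$, represents evaluation at $\gamma$ on polynomials of degree at most $L$. Taking $P=1$ shows that the mass $w$ of $\sigma_+$ exceeds that of $\sigma_-$ by one, so $1\le w\le5/2$. Put $\pi_0=\sigma_+/w$ and $\pi_1=(\sigma_-+\delta_\gamma)/w$. ∎

To track the dependence on dimension, we allow several labels to change at once. A *$(k,q)$-star* at $h$ consists of distinct points $x_1,\dots,x_k$ and labels $y_j\ne h(x_j)$ with the following property. For each $T\subseteq\{1,\dots,k\}$ of size $q$, some $g_T\in\mathcal H$ has $g_T(x_j)=y_j$ for $j\in T$ and $g_T(x_j)=h(x_j)$ for $j\notin T$. Ordinary stars are the case $q=1$.

**Theorem 9.** *Put*
$$\gamma=\sqrt{48\log(1/\alpha)/m},\qquad k=\lfloor q/\gamma\rfloor,\qquad L=\lceil\log_2(8k)\rceil,$$
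*and suppose that $\gamma\le\min\{1/50,L^{-2}\}$. Suppose also that there is a $(k,q)$-star at $h$. If $h\in A$ and all members of $A$ agree with $h$ on the star, then*
$$N_A(m)>\frac{k}{11L^3\gamma^2}\ge c\,\frac{q\,m^{3/2}}{\log^3(qm)}.$$

*Proof.* For $\xi\in[-1,1]^k$, let $\mathcal D_\xi$ choose $x_j$ uniformly from the star. It assigns the label $y_j$ with probability $(1+\xi_j)/2$, and the label $h(x_j)$ otherwise. If all $\xi_j\le0$, then $h$ is a Bayes classifier, so $\mathcal D_\xi$ belongs to the null hypothesis.

*Step 1: refutable alternatives.* Suppose that $J=\{j:\xi_j=\gamma\}$ has at least $k/4$ elements. Since $k\ge50q$, it has at least $q$. For $j\in J$, put
$$W(x_j,y_j)=1+\gamma,\qquad W(x_j,h(x_j))=1-\gamma.$$
For $j\notin J$, put $W=1$ at both of these pairs. Put $W=0$ everywhere else.

Fix $h'\in A$, and let $f$ be the average of $\ell_{h'}-\ell_{g_T}$ over the $q$-element subsets $T$ of $J$. Then $|f|\le1$, and $E_Qf\le0$ for $Q\in\mathcal P(h')$. Put $\lambda=\gamma|J|/q\le1$. The function $1+\lambda f$ is nonnegative and agrees with $W$ on the $2k$ pairs above. Hence $W\le1+\lambda f$, so $W$ is an e-value for $A$.

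Under $\mathcal D_\xi$,
$$EW^{-1/2}=1-\frac{|J|}k\left(1-\frac{\sqrt{1+\gamma}+\sqrt{1-\gamma}}2\right)\le1-\frac{\gamma^2}{32}.$$
The product test therefore fails to reject with probability at most $\alpha^{-1/2}e^{-m\gamma^2/32}=\alpha$. Thus $A$ is $m$-refutable at $\mathcal D_\xi$.

*Step 2: indistinguishable mixtures.* Let $n\le k/(11L^3\gamma^2)$ and $\Gamma=L^2\gamma\le1$. For $i=0,1$, draw the coordinates of $\xi$ independently from the measure $\pi_i$ of Lemma 8, and let $P_i$ be the resulting mixture of the laws $\mathcal D_\xi^n$.

Condition on the unlabelled examples, whose law is the same in both cases. The groups of labels at different $x_j$ are then independent. Encode the $n_j$ labels at $x_j$ as signs $\sigma_1,\dots,\sigma_{n_j}$. Their density with respect to fair signs is
$$\int\prod_{u\le n_j}(1+z\sigma_u)\,d\pi_i(z)=\sum_{U\subseteq\{1,\dots,n_j\}}\left(\int z^{|U|}d\pi_i(z)\right)\prod_{u\in U}\sigma_u.$$
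The products of signs are orthonormal. The two moments of order $r$ agree for $r\le L$ and differ by at most $2\Gamma^r$ otherwise. The total variation distance for this group is thus at most $\big(\sum_{r>L}\binom{n_j}r\Gamma^{2r}\big)^{1/2}$.

We have $E\binom{n_j}r\le(n/k)^r/r!$ and $n\Gamma^2/k\le L/11$. Summing over $j$ and using Jensen's inequality gives
$$\mathrm{TV}(P_0,P_1)\le k\left(\sum_{r>L}\Big(\frac{eL}{11r}\Big)^r\right)^{1/2}\le k2^{-L}\le\frac18.$$

*Step 3: conclusion.* Under $\pi_1^k$, Hoeffding's inequality gives $\Pr[|J|<k/4]\le e^{-2k(3/20)^2}\le1/8$. A test witnessing $N_A(m)\le n$ would reject with probability at most $\alpha$ under $P_0$, and at least $\frac78(1-\alpha)$ under $P_1$. These numbers differ by more than $1/8$, contradicting Step 2. ∎

### 4.2 Necessity of Finite VC and Teaching Dimensions

We next show that any efficient test can be converted into a teaching measure. The proof starts with a resampling argument of the kind used by Barber (2020). It then repeatedly doubles a lower bound on the masses of the disagreement sets.

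**Theorem 10.** *Put $\eta=1/(48|\mathcal Y|)$ and $m_0=\lceil2\eta^{-2}\log(1/\alpha)\rceil$. If $N(m_0)<\infty$, then $d$ and $t$ are finite.*

*Proof.* Put $n=N(m_0)$ and $M=\max\{4n^2,\eta^{-2}\}$.

*Step 1: distant distributions are refutable.* Suppose that $\mathcal D$ has finite support $F$ and that $\inf_{Q\in\mathcal P(h)}\mathrm{TV}(\mathcal D,Q)\ge\eta$. Extending functions by zero outside $F$, we have
$$\mathrm{TV}(\mathcal D,Q)=\max_{f\in[0,1]^F}(E_{\mathcal D}f-E_Qf).$$
Since $\mathcal P(h)$ is convex, the minimax theorem gives one $f$ with $E_{\mathcal D}f-E_Qf\ge\eta$ for all $Q\in\mathcal P(h)$. Reject when the sample mean of $f$ is at least $E_{\mathcal D}f-\eta/2$. Hoeffding's inequality shows that $\{h\}$ is $m_0$-refutable at $\mathcal D$.

*Step 2: random labels are close to the null.* Fix $h$ and a finitely supported probability measure $\mu$ on $\mathcal X$. Under $Q_0=\mu\times\mathrm{Unif}(\mathcal Y)$, every classifier is optimal. Let $\widetilde{\mathcal D}$ be the empirical distribution of $M$ draws from $Q_0$, and put
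$$V=\inf_{Q\in\mathcal P(h)}\mathrm{TV}(\widetilde{\mathcal D},Q).$$

Resample $n$ of these $M$ draws with replacement. An index repeats with probability at most $n^2/(2M)\le1/8$, and given no repetition the resample has law $Q_0^n$. Apply to the resample a test witnessing $N_{\{h\}}(m_0)\le n$. Its validity and Step 1 give
$$(1-\alpha)\Pr[V\ge\eta]\le\alpha+\tfrac18.$$
Hence $V$ has a median at most $\eta$.

Changing one draw changes $V$ by at most $1/M$, so the Efron–Stein inequality gives $\operatorname{Var}V\le1/M\le\eta^2$. A mean lies within one standard deviation of any median, and therefore $EV\le2\eta$.

There are only finitely many values of $\widetilde{\mathcal D}$. For each, choose $\widetilde Q\in\mathcal P(h)$ with $\mathrm{TV}(\widetilde{\mathcal D},\widetilde Q)\le V+\eta$. Let $\widetilde\nu$ be the $\mathcal X$-marginal of the variation measure $|\widetilde{\mathcal D}-\widetilde Q|$. Since $h$ is optimal under $\widetilde Q$,
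$$R_{\widetilde{\mathcal D}}(h)-R_{\widetilde{\mathcal D}}(g)\le\widetilde\nu(B_g)\quad\text{for all }g,\qquad E\widetilde\nu(\mathcal X)\le6\eta=\frac1{8|\mathcal Y|}.\tag{7}$$

*Step 3: $d<M^2$.* Suppose that $M^2$ labelled examples are shattered. Their $\mathcal X$-coordinates are distinct. Let $\mu$ be uniform on these coordinates, and let $h$ be correct on all of the examples.

With probability at least $1/2$, the $M$ draws of Step 2 have distinct coordinates. On this event, choose $g$ that agrees with $h$ at exactly those draws where $h$ is correct. Make this choice using only the coordinates and the locations of the errors of $h$. At each such error, $g$ is then correct with conditional probability $1/(|\mathcal Y|-1)$.

It follows that $R_{\widetilde{\mathcal D}}(h)-R_{\widetilde{\mathcal D}}(g)$ has mean $1/|\mathcal Y|$ given distinct coordinates. This forces $E\widetilde\nu(\mathcal X)\ge1/(2|\mathcal Y|)$, contradicting (7).

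*Step 4: $t\le M$.* Return to an arbitrary $h$ and finitely supported $\mu$. The variable $M(R_{\widetilde{\mathcal D}}(h)-R_{\widetilde{\mathcal D}}(g))$ is a sum of $M$ independent symmetric terms in $\{0,\pm1\}$. Each is nonzero with probability $2\mu(B_g)/|\mathcal Y|$. A nonempty sum of fair signs has positive part of mean at least $1/2$, so (7) gives
$$E\widetilde\nu(B_g)\ge\tfrac12\left(1-e^{-2M\mu(B_g)/|\mathcal Y|}\right)\ge\frac{\min\{\mu(B_g),1/M\}}{2|\mathcal Y|}.$$
The measure $8|\mathcal Y|\,E\widetilde\nu$ has mass at most one. Adding mass if necessary, we obtain a probability measure $\mu^+$ with
$$\mu^+(B_g)\ge4\min\{\mu(B_g),1/M\}\quad\text{for all }g.\tag{8}$$

Now let $\mu$ be any probability measure, and fix the family of sets $B_g$ with $\mu(B_g)>\zeta$. Suppose that some probability measure gives every set in this family mass at least $u$, where $0<u\le1/M$. Since $d<\infty$, some finitely supported probability measure gives each of them mass at least $u/2$. By (8), another probability measure gives each of them mass at least $2u$.

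Starting from $u=\zeta$, finitely many repetitions produce a probability measure that gives each set mass at least $1/M$. Multiplying it by $M$ gives a teaching measure. ∎

### 4.3 Efficiency up to a Constant

**Theorem 11.** *For all sufficiently large $m$, we have $N(m)\ge cm$. If $\mathcal H$ is infinite, then $N(m)\ge cm\log\log m$.*

*Proof.* We use classifiers $h,g_1,\dots,g_k$ and points $x_1,\dots,x_k$ such that
$$g_j(x_j)\ne h(x_j),\qquad g_j(x_i)=h(x_i)\quad\text{for }i<j.$$
These always exist for $k=1$. If $\mathcal H$ is infinite, they exist for every $k$, by the following construction. Choose a point $x_j$ where the current subclass disagrees, keep an infinite part with a common label there, and choose $g_j$ among the members with a different label. After $k$ steps, choose $h$ from what remains.

Put $K=16|\mathcal Y|\log(1/\alpha)$, and suppose that $2^k\le m/K$. Let $Q_0$ give $x_j$ probability $p_j\propto2^{-j}$, with uniform labels. Put $\gamma_j=\sqrt{K/(mp_j)}\le1$. Obtain $\mathcal D_j$ from $Q_0$ by moving conditional probability $\gamma_j/|\mathcal Y|$ at $x_j$ from the label $h(x_j)$ to the label $g_j(x_j)$.

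Under $\mathcal D_j$, the function $f=\ell_h-\ell_{g_j}$ has mean $2p_j\gamma_j/|\mathcal Y|$ and second moment at most $4p_j/|\mathcal Y|$. The function $W=1+\gamma_jf/8$ is an e-value for $\{h\}$. Using $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, we get
$$E_{\mathcal D_j}W^{-1}\le1-\frac{p_j\gamma_j^2}{8|\mathcal Y|}=1-\frac{2\log(1/\alpha)}m.$$
The product test thus shows that $\{h\}$ is $m$-refutable at every $\mathcal D_j$.

The perturbations $\mathcal D_j-Q_0$ have disjoint supports, so
$$\chi^2\Big(\frac1k\sum_j\mathcal D_j^n\,\Big\|\,Q_0^n\Big)=\frac{(1+32\log(1/\alpha)/m)^n-1}k.$$
If $n\ge N(m)$, these two laws have total variation distance greater than $1/2$, so the divergence exceeds one. Hence $N(m)\ge m\log(k+1)/(32\log(1/\alpha))$. Take $k=1$ for the first claim and $k=\lfloor\log_2(m/K)\rfloor$ for the second. ∎

*Proof of Theorem 4.* By Lemma 2, the three cases are exclusive and exhaustive. Theorem 7 gives the upper bounds, including the one for finite models. Theorem 11 gives the lower bound in case 1 and shows that $N(m)=O(m)$ requires a finite model. Theorem 9 with $q=1$ gives the lower bound in case 2. Theorem 10 gives case 3, since $N$ is nondecreasing. ∎

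### 4.4 Examples

**Example 12 (Decision stumps).** The classifiers $1\{x_i\ge b\}$ and $1\{x_i<b\}$ on $\mathbb R^p$ form $2p$ chains under the pointwise order. A chain supplies at most two of the classifiers $g_j$ of a star, because the middle one of three cannot differ from both of the others at a point. Thus $s\le4p$, and $N(m)$ is linear in $m$ up to logarithms.

**Example 13 (Linear classifiers).** Let $\mathcal H=\{1\{v^\top x\ge b\}:v\ne0\}$ on $\mathbb R^p$, with $p\ge2$. For $m\ge C\log^4p$,
$$c\,\frac{p\,m^{3/2}}{\log^3(pm)}\le N(m)\le C\,p\,m^{3/2}\log(pm).$$

For the upper bound, $d=p+1$, so it suffices to show that $t\le4$. Choose coordinates $x=(x',x_p)$ in which $h=1\{x_p\ge0\}$. Let $\nu$ put unit mass at $(0,-u)$, where $u>0$, together with three times the law $\mathcal N(0,9r^2I_{p-1})$ on the hyperplane $x_p=0$.

Suppose that $g=1\{v^\top x\ge b\}$ has $\nu(B_g)<1$. Then $g(0,-u)=0$, and $g=1$ on more than two thirds of the Gaussian mass. These facts give
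$$-uv_p<b\le-r\|v'\|.$$
Thus $v_p>0$, and we rescale so that $v_p=1$. For $\|x'\|\le r$ we then have $0\le v'^\top x'-b<2u$. Consequently
$$B_g\subseteq\{\|x'\|>r\}\cup\{-2u<x_p<0\}.$$
This set has $\mu$-measure at most $\zeta$ for large $r$ and small $u$, so $\nu$ is a teaching measure.

For the lower bound, take points $(z_j,z_j^2,\dots,z_j^p)$ on the moment curve, and put $q=\lfloor p/2\rfloor$. For $|T|=q$, the polynomial $-\prod_{j\in T}(z-z_j)^2$ defines an affine function that is nonnegative at exactly the points indexed by $T$. Map the points by an invertible affine transformation into a ball on which $h=0$. This gives a $(k,q)$-star for every $k\geq q$, and Theorem 9 applies.

The ball can be chosen at a positive distance from the boundary of $h$. The lower bound therefore holds for every sufficiently small parameter neighborhood of every linear classifier.

**Example 14 (Trees and networks).** Suppose that $\mathcal H$ contains $h$ and infinitely many classifiers whose disagreement sets with $h$ are nonempty and pairwise disjoint. Then $t=\infty$, so $N(m)=\infty$ for $m\ge m_0$.

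Take $h=0$ and the indicators of disjoint parallel slabs. This covers decision trees of depth at least two, quadratic classifiers, and networks with biases and a hidden layer of at least two threshold or sigmoid units. For a fixed depth or architecture, each of these models has uniform convergence.

Steps 1, 2 and 4 of Theorem 10 use only the test of $\{h\}$. In these models, efficiency therefore already fails for the hypothesis that nothing beats the constant prediction.

## 5 Comparison to Almost Empirical Risk Minimizers

The confidence sets of Dey and Williams have the form
$$\{h:\widehat R_S(h)\le\min_g\widehat R_S(g)+\tau\},$$
where $\widehat R_S$ is the empirical risk. No choice of the tolerance $\tau$ attains either finite rate in Theorem 4 once $s\ge2$.

**Proposition 15.** *Suppose that $s\ge2$ and that $m$ is sufficiently large. Consider a set of the above form, based on $n$ observations, with any data-dependent tolerance. Suppose that under every distribution it covers each risk minimizer, and excludes each $m$-refutable singleton, with probability at least $1-\alpha$. Then $n\ge cm^2$.*

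*Proof.* Take a star $x_1,x_2$ at $h$ with classifiers $g_1,g_2$, and put $\eta=4\log(1/\alpha)/m$. Let $\mathcal D$ put mass $\eta$ on $(x_2,h(x_2))$ and divide the rest equally between $(x_1,h(x_1))$ and $(x_1,g_1(x_1))$. Then $g_1$ is a risk minimizer. The e-value $W=1+\ell_{g_2}-\ell_h$ has $E_{\mathcal D}W^{-1}=1-\eta/2$, so $\{g_2\}$ is $m$-refutable at $\mathcal D$.

Let $K$ be the number of observations at $x_2$. Then $n(\widehat R_S(g_2)-\widehat R_S(h))=K$, while $V=n(\widehat R_S(g_1)-\widehat R_S(h))$ is a sum of $n-K$ fair signs. A sum of $j\ge1$ fair signs has atoms of size at most $j^{-1/2}$. Hence $\Pr[V\ge K\mid K]\ge1/2-2K/\sqrt n$, the bound being trivial when $K>n/2$.

If $V\ge K$ and the set contains $g_1$, it also contains $g_2$. Therefore $\alpha\ge1/2-2\eta\sqrt n-\alpha$, which gives the claim. ∎

Dey and Williams also consider the larger target $\Theta_0^\delta$, consisting of the classifiers with excess risk at most $\delta$. Define $N^\delta(m)$ by using this target in Definition 3. For the models of Example 14, a positive $\delta$ makes efficient inference possible again.

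**Proposition 16.** *Suppose that $d<\infty$ and that $\mathcal H$ contains the constant classifiers. For $0<\delta\le1/(8|\mathcal Y|)$,*
$$N^\delta(m)\le C\,\frac{dm}\delta\log\frac{dm}\delta.$$

*Proof.* Replace $\widehat a(g,h)$ by $\widehat a(g,h)+\delta$ in the definition of $\widehat\Theta_S$. The map $u\mapsto\sqrt{u^2+\delta}$ is $1$-Lipschitz. On the event (3), the new set therefore contains $\Theta_0^\delta$, and each member $h$ satisfies $\sqrt{a_g}\le\sqrt{b_g+\delta}+\sqrt\varepsilon$ in the notation of Lemma 6. If $\gamma=\sqrt{\varepsilon/\delta}\le1$, this gives
$$a_g\le(1+3\gamma)(b_g+\delta)\quad\text{for all }g.\tag{9}$$

Let $w=1-R_{\mathcal D}(h)$. Some constant classifier $g$ has accuracy at least $1/|\mathcal Y|$. Since $b_g\le w$, we get $1/|\mathcal Y|\le w+a_g\le5w+4\delta$, and so $w\ge1/(10|\mathcal Y|)$.

Multiply $\mathcal D$ by $1+3\gamma/w$ where $h$ is correct. The resulting measure has mass $1+3\gamma$. By (9), $h$ has excess risk at most $\delta$ under its normalization $Q$. As in Lemma 6,
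$$\mathrm{Hel}(\mathcal D,Q)\le\frac{3\gamma}{2\sqrt w}\le5\sqrt{|\mathcal Y|\varepsilon/\delta}.$$
The argument of Theorem 7 completes the proof. ∎

## 6 Concluding Remarks and Future Work

For classification, uniform convergence gives valid confidence sets that shrink in excess risk, but it does not decide whether inference can be efficient. Among models with uniform convergence, the teaching dimension decides whether any sample size suffices to match tailored tests. When one does, the star number decides whether it is of order $m$ or $m^{3/2}$. In the worst case over regions and distributions, no valid assignment of confidence improves on inverting $\widehat\Theta_S$ by more than logarithmic factors in $m$.

Several questions remain. We have not determined the exact logarithmic factors or the optimal dependence on $\delta$ in Proposition 16. Computing $\widehat\Theta_S$ requires optimization of the zero-one loss, which may be difficult. Finally, Lemma 6 relies on the fact that adding a correctly classified observation can only help $h$ against every competitor at once. Reweighting the data has no such guarantee for real-valued losses, and the corresponding classification of regression models is open.

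## References

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14, 2020.

G. Blanchard, A. Carpentier, and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 12, 2018.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. *Advances in Neural Information Processing Systems*, 2007.

N. Dey, R. Martin, and J. P. Williams. Generalized universal inference on risk minimizers. arXiv:2402.00202, 2024.

N. Dey and J. P. Williams. Valid inference for machine learning model parameters. arXiv:2302.10840, 2023.

S. Dughmi and A. F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346, 2026.

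S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50, 1995.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

P. R. Hansen, A. Lunde, and J. M. Nason. The model confidence set. *Econometrica*, 79, 2011.

A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30, 2002.

I. Kim and A. Ramdas. Locally minimax optimal confidence sets for the best model. arXiv:2503.21639, 2025.

V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34, 2006.

R. Miyazaki. Inference for Fréchet mean sets. arXiv:2610.18646, 2026.

E. M. Saad, G. Blanchard, and N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630, 2023.

K. Takatsu and A. K. Kuchibhotla. Honest inference for stochastic optimization. arXiv:2501.07772, 2025.
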